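# MINIMAL EXACT GRADIENT FLOWS FOR ZERO-ONE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract**

Helmke proposed solving linear programmes over a polytope by gradient flows on a compact manifold which maps onto it, and asked how small the dimension of this manifold can be. We study the realisations which are *exact*: for a dense set of objectives, the flow has just one equilibrium per vertex and all equilibria are nondegenerate. We determine the least dimension of an exact realisation for every polytope with vertices in $\{0,1\}^n$. It is always attained by a product of four classical flows, on projective spaces, real quadrics, Grassmannians and rotation groups. No symmetry is assumed. Helmke's flow, which uses one coordinate for each vertex, turns out to be a minimal exact realisation for the assignment, travelling salesman and spanning tree problems on $N\ge6$ nodes, and for every polytope with no four coplanar vertices.

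## 1. Introduction

Brockett [3] showed that the double bracket equation $\dot H=[H,[H,D]]$ sorts lists and solves linear programming problems. On the Grassmann manifold, for example, it selects the $r$ largest of $N$ numbers. There is one equilibrium for each of the $\binom Nr$ candidate solutions, only the optimal one is stable, and yet the state space has dimension just $r(N-r)$. It is natural to look for equally economical flows for other combinatorial problems.

Helmke [9] formulated the general method. Given a polytope $C$, find a compact manifold $M$ and a smooth map $\pi$ of $M$ onto $C$, and follow the gradient of the objective composed with $\pi$. If $C$ has $m$ vertices, he constructed such a flow on $\mathbb{RP}^{m-1}$, with exactly $m$ equilibria, all nondegenerate. Its drawback is that all the vertices have to be listed. In Section 4 of [9] he suggested treating other discrete optimisation problems in this way, and asked for the minimal dimension of $M$, as the subject of a nonlinear realisation theory.

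Later work has supplied further constructions. Brockett and Wong [4] approached the assignment problem by a flow on the orthogonal group, and many related flows appear in [10]. Squaring the slack variables gives a smooth manifold for nondegenerate constraints, but a singular variety for the assignment problem [18]. Levin, Kileel and Boumal [14] give criteria for a given parametrisation to preserve local optima and stationary points.

Here we solve Helmke's problem for all zero-one polytopes, within the class of realisations which share the above property of his flow and of Brockett's: the equilibria are nondegenerate and there is only one for each vertex. We call these realisations exact. The answer is very restrictive. Suppose that the polytope is not a product. Then the dimension $m-1$ can be lowered only in three situations:

- the problem is to choose $r$ objects out of $N$;
- the problem is to choose an even number of objects;
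- the polytope is centrally symmetric, which by itself saves just one dimension.

In particular, an exact realisation of the $N\times N$ assignment problem needs dimension $N!-1$ for $N\ge3$. We make no claim about realisations with additional equilibria.

The proof first attaches a graph to the flow. For manifolds with a suitable torus action, such a graph is familiar from Goresky, Kottwitz and MacPherson [7] and Guillemin and Zara [8], where its coplanarity relations come from the action. We derive analogous relations from Morse theory alone. This reverses the wall-crossing argument by which [8] proves the invariance of Betti numbers. We then classify the graphs which can occur on zero-one vectors. The closest earlier classifications are those of simple zero-one polytopes by Kaibel and Wolff [12], of basis graphs by Maurer [15] and Chepoi [5], and of reflective graphs by Münch [17]. Münch's list contains ours, but he assumes global symmetries which are not available here. Our local analysis of common neighbours is in the tradition of [15] and [5]. None of these classifications is used in the proof.

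Section 2 describes the four flows and states the main result (Theorem 2.3). Section 3 constructs the graph for an arbitrary polytope (Theorem 3.1). Section 4 contains the classification and its applications, and Section 5 some closing remarks.

## 2. The realisation problem

Let $C\subset\mathbb R^n$ be a polytope with vertex set $V$, and put $m=|V|$. The problem is to maximise $c'x$ over $C$. We call $c\in\mathbb R^n$ *generic* if the numbers $c'v$, $v\in V$, are distinct.

A *realisation* of $C$ is a compact smooth manifold $M$ without boundary, together with a smooth map $\pi:M\to\mathbb R^n$ such that $\pi(M)=C$. We write
$$f_c=c'\pi:M\to\mathbb R .$$
A point lying over a vertex maximises $f_c$ for an open set of $c$, so $d\pi$ vanishes there. Hence every $f_c$ has at least $m$ critical points.

**DEFINITION 2.1.** A realisation is *exact* if there is a dense set $\mathcal D\subset\mathbb R^n$ such that, for $c\in\mathcal D$, the function $f_c$ has exactly $m$ critical points, all nondegenerate. The least dimension of an exact realisation of $C$ is denoted by $\delta(C)$.

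We shall see in Corollary 3.2 that an exact realisation automatically solves the programming problem, at an exponential rate.

The *hypersimplex* $\Delta(r,N)$, $0<r<N$, is the convex hull of the vectors in $\{0,1\}^N$ with $r$ ones. The *parity polytope* $Q_N$, $N\ge3$, is the convex hull of those with an even number of ones. The following flows are all classical; see [2], [3], [9], [10].

**PROPOSITION 2.2.** *The polytopes in the table have exact realisations of the stated dimensions. In each case $\mathcal D$ may be taken to consist of all generic $c$.*

| Type | Polytope | Manifold | Dimension |
|---|---|---|---|
| I | arbitrary, with $m$ vertices | $\mathbb{RP}^{m-1}$ | $m-1$ |
| II | centrally symmetric, with $m=2l\ge4$ vertices | $(S^{l-1}\times S^{l-1})/\pm1$ | $m-2$ |
| III | affinely isomorphic to $\Delta(r,N)$ | $\mathrm{Grass}(r,\mathbb R^N)$ | $r(N-r)$ |
| IV | affinely isomorphic to $Q_N$ | $SO(N)$ | $N(N-1)/2$ |

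**PROOF.** Type I is [9, Theorem 2.2], with $\pi([\xi])=\sum_i\xi_i^2v_i$ for $|\xi|=1$.

For type II, write the vertices as $o\pm a_i$ and put $\pi(\xi,\eta)=o+\sum_i\xi_i\eta_ia_i$. Since $\sum|\xi_i\eta_i|\le1$, the image lies in $C$. Conversely, let $0<\sum|x_i|\le1$. Consider $\sum_{x_i\ne0}x_i^2/s_i$ as a function of the probability vector $s$. It takes the value $(\sum|x_i|)^2$ and is unbounded, so it takes the value $1$. Then $\xi_i=\sqrt{s_i}$ gives unit vectors with $\xi_i\eta_i=x_i$. The point $o$ is $\pi(e_1,e_2)$.

For generic $c$, the numbers $\gamma_i=c'a_i$ are nonzero and have distinct absolute values. The critical points are the pairs of singular vectors of $\operatorname{diag}(\gamma)$, that is, the $2l$ classes $(e_i,\pm e_i)$. The Hessian there has eigenvalues $\mp\gamma_i+\gamma_j$ and $\mp\gamma_i-\gamma_j$, $j\ne i$, which are nonzero.

For type III, let $M$ consist of the real orthogonal projections $H$ of rank $r$, and let $\pi(H)$ be the diagonal of $H$. The image is $\Delta(r,N)$ by the Schur–Horn theorem [11]. For generic $c$, the matrix $D=\operatorname{diag}(c)$ has distinct diagonal entries. The critical points satisfy $[H,D]=0$, so they are the diagonal projections. The eigenvalues of the Hessian are positive multiples of differences $c_j-c_i$, $j\neq i$.

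For type IV, put $\pi(\Theta)_i=(1-\Theta_{ii})/2$. By Horn [11], the diagonals of rotation matrices form the convex hull of the sign vectors with an even number of minus signs. So the image is $Q_N$. For generic $c$ the numbers $c_i^2$ are distinct. At a critical point $D\Theta$ is symmetric, so $(D\Theta)^2=D^2$. Thus $D\Theta$ commutes with $D^2$ and is diagonal. At most one $c_i$ vanishes, so $\Theta$ is diagonal too. The eigenvalues of the Hessian are positive multiples of $c_i\Theta_{ii}+c_j\Theta_{jj}\ne0$, $i<j$. ∎

A *zero-one polytope* is one with $V\subset\{0,1\}^n$. A *factorisation* $C=C_1\times\dots\times C_q$ is a partition of the coordinates into blocks such that $V$ is the product of its projections onto the blocks. We call $C$ *indecomposable* if in every factorisation at most one factor has more than one point.

**THEOREM 2.3.** *For every zero-one polytope $C$,*
$$\delta(C)=\min\,(d_1+\dots+d_q). \tag{2.1}$$
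*The minimum is over all factorisations $C=C_1\times\dots\times C_q$ and all choices of a type I–IV to which each $C_j$ belongs, and $d_j$ is the corresponding dimension in the table.*

*In particular, if $C$ is indecomposable, then $\delta(C)=m-1$ unless $C$ is centrally symmetric or affinely isomorphic to a hypersimplex or a parity polytope.*

The product of realisations from Proposition 2.2 is exact, so the inequality $\le$ in (2.1) is clear. The next two sections prove the reverse inequality.

## 3. The graph of an exact realisation

In this section $C$ is an arbitrary polytope with at least two vertices. Note that no three vertices are collinear.

**THEOREM 3.1.** *Let $(M,\pi)$ be an exact realisation of dimension $d$. There is exactly one point $p_v$ over each vertex $v$. Moreover, there are integers $k(v,w)\ge0$, for distinct $v,w\in V$, with the following properties.*

(a) *In a suitable basis, and for all $c$, the eigenvalues of the Hessian of $f_c$ at $p_v$ are positive multiples of the numbers $c'(w-v)$, taken $k(v,w)$ times. In particular $\sum_wk(v,w)=d$.*

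(b) *We have $k(v,w)=k(w,v)$, and $k(v,w)>0$ if $[v,w]$ is an edge of $C$.*

(c) *Let $k(v,w)>0$. Let $\Pi$ be a plane through $v$ and $w$, and let $\Pi_+,\Pi_-$ be its open half-planes bounded by the line $vw$. Then*
$$\sum_{u\in V\cap\Pi_+}\bigl(k(v,u)-k(w,u)\bigr)=\sum_{u\in V\cap\Pi_-}\bigl(k(v,u)-k(w,u)\bigr). \tag{3.1}$$

**PROOF.** Every point over a vertex is critical for every $f_c$. Hence there is only one point $p_v$ over $v$, and for $c\in\mathcal D$ the $p_v$ are the only critical points. Let $A_v(c)$ be the Hessian of $f_c$ at $p_v$. It is linear in $c$. Let $\operatorname{ind}_v(c)$ be its number of negative eigenvalues.

We shall use the following observation repeatedly. Fix $c_0\in\mathbb R^n$ and a level $s$. By Sard's theorem, choose $\varepsilon>0$ such that $s\pm\varepsilon$ are regular values of $f_{c_0}$ and no vertex satisfies $0<|c_0'v-s|\le\varepsilon$. These values remain regular for $c$ in a small ball about $c_0$. Therefore
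$$\mathcal H=H_*\bigl(\{f_c\le s+\varepsilon\},\{f_c\le s-\varepsilon\};\mathbb Z/2\bigr) \tag{3.2}$$
is independent of $c$ in this ball. For $c\in\mathcal D$ close to $c_0$, the critical points between the two levels are the $p_v$ with $c_0'v=s$. Morse theory [16] gives the following.

- If there is one such point, $\mathcal H$ has one generator, in the degree given by its index.
- If there are two, with different values of $f_c$, then either $\mathcal H$ has two generators, in the degrees given by their indices, or $\mathcal H=0$. In the latter case the index of the upper point exceeds that of the lower point by one.

*Proof of* (a). Choose $c_*\in\mathcal D$ for which $v$ is the unique optimum. Then $A_v(c_*)$ is negative definite, and we choose a basis in which it equals $-I$.

Suppose that $c_0'(w-v)\ne0$ for all $w\ne v$. By (3.2) with $s=c_0'v$, the index $\operatorname{ind}_v(c)$ is constant for $c\in\mathcal D$ near $c_0$. If $A_v(c_0)$ were singular, then for small $t>0$ the matrices $A_v(c_0\pm tc_*)=A_v(c_0)\mp tI$ would be nonsingular with different indices. This is impossible because $\mathcal D$ is dense. So $A_v(c_0)$ is nonsingular.

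Now put
$$\lambda_w(c)=\frac{c'(w-v)}{c_*'(v-w)},\qquad w\ne v .$$
These are distinct linear forms. If $t$ is an eigenvalue of $A_v(c)$, then $A_v(c+tc_*)$ is singular, so $t=\lambda_w(c)$ for some $w$. On a ball where the $\lambda_w$ take distinct values, their multiplicities $k(v,w)$ are constant by continuity. Thus
$$\det\bigl(tI-A_v(c)\bigr)=\prod_{w\ne v}\bigl(t-\lambda_w(c)\bigr)^{k(v,w)}$$
on this ball, and hence for all $c$. This proves (a). (Linear factors of such determinants play a similar role in the study of polyhedral spectrahedra [1].)

*Proof of* (b). Fix $v\ne w$, and take any $c_0$ such that
$$c_0'w=c_0'v=s,\qquad c_0'u\ne s\quad\text{for all other } u\in V. \tag{3.3}$$
Put $k=k(v,w)$, $l=k(w,v)$, $a=\operatorname{ind}_v(c_0)$ and $b=\operatorname{ind}_w(c_0)$. By (a), for $c$ near $c_0$ the indices of the lower and upper of the two points $p_v,p_w$ are
$$(a,\ b+l)\quad\text{if }c'v<c'w,\qquad\qquad(b,\ a+k)\quad\text{if }c'w<c'v. \tag{3.4}$$

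Suppose first that $l=0$. Then $p_w$ is a nondegenerate critical point of $f_{c_0}$, and so is isolated. Take a smooth function $\beta$, equal to $1$ near $p_w$ and supported in a neighbourhood containing no other critical point of $f_{c_0}$. For small fixed $t>0$ and $c$ near $c_0$, the function $f_c+t\beta$ has the same critical points and Hessians as $f_c$. However, the value at $p_w$ has moved away from $s$. Applying (3.2) to this family shows that $\operatorname{ind}_v(c)$ is constant for $c\in\mathcal D$ near $c_0$. Hence $k=0$. By symmetry, $k$ and $l$ are both zero or both positive.

Let them be positive. If $\mathcal H\ne0$, the two pairs in (3.4) agree up to order. Since $a\ne a+k$, this gives $a=b$ and $k=l$. If $\mathcal H=0$, then $b+l=a+1$ and $a+k=b+1$. So $k+l=2$, and again $k=l$ and $a=b$. We have proved that $k(v,w)=k(w,v)$, and that
$$\operatorname{ind}_v(c_0)=\operatorname{ind}_w(c_0)\quad\text{if }k(v,w)>0. \tag{3.5}$$

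Now let $[v,w]$ be an edge, and let $c_0$ attain its maximum over $C$ precisely on this edge. Since $\pi$ is onto and $M$ is compact, points lying over the interior of the edge accumulate at $p_v$. They are all maxima of $f_{c_0}$. So $p_v$ is a degenerate critical point, and $k(v,w)>0$ by (a).

*Proof of* (c). By (a) and (3.5),
$$\sum_{u:\ c_0'(u-v)<0}\bigl(k(v,u)-k(w,u)\bigr)=0 \tag{3.6}$$
for every $c_0$ satisfying (3.3). Consider the forms $c_0\mapsto c_0'(u-v)$ on the hyperplane $c_0'(w-v)=0$. Two of them are proportional precisely when the two vertices lie in one plane with $v$ and $w$. The factor is positive precisely when they lie in the same half-plane. We can therefore move $c_0$ so that the signs change for $u\in\Pi$ and for no other $u$. Subtracting the two instances of (3.6) gives (3.1). ∎

Let $\Gamma$ be the graph on $V$ in which $v\sim w$ means $k(v,w)>0$. It contains the graph of $C$, so it is connected. All its degrees are at most $d$.

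**COROLLARY 3.2.** *Let $(M,\pi)$ be exact and let $c\in\mathcal D$ be generic. For any Riemannian metric on $M$, almost every trajectory of the gradient flow of $f_c$ converges exponentially to the point over the optimal vertex.*

**PROOF.** A vertex which is not optimal has an improving edge. By Theorem 3.1, the Hessian at the corresponding equilibrium has a positive eigenvalue, so its stable manifold has positive codimension. Every trajectory converges to an equilibrium, and the optimal one is a hyperbolic sink. ∎

We call a path $x\sim y\sim z$ with $x\ne z$ and $x\not\sim z$ a *bend*. The plane of a bend must contain a fourth vertex. Otherwise (3.1), applied to $x\sim y$, would give $k(x,z)=k(y,z)>0$. A connected graph without bends is complete, and we obtain the following.

**COROLLARY 3.3.** *If no four vertices of $C$ are coplanar, then $\delta(C)=m-1$.*

## 4. Zero-one programming problems

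From now on $V\subset\{0,1\}^n$, and $\Gamma$ is the graph of an exact realisation. We identify zero-one vectors with subsets of $\{1,\dots,n\}$. By complementing coordinates, any given vertex may be taken to be $\emptyset$.

A plane projects injectively onto some pair of coordinates, so it contains at most four zero-one vectors. If it contains four, they form a parallelogram. Adjacent sides then have disjoint supports, so the parallelogram is a rectangle.

**LEMMA 4.1.** *The graph $\Gamma$ has the following property.*

(∗) *If $x\sim y\sim z$ is a bend, then $x-y$ and $z-y$ have disjoint supports, and $x+z-y$ is a vertex adjacent to $x$ and $z$ but not to $y$.*

**PROOF.** Let $u$ be the fourth vertex in the plane of the bend. We abbreviate $k(x,y)$ to $k_{xy}$. Thus $k_{xz}=0$. Up to reversing the bend there are two cases.

*Case 1: the vertices of the rectangle are $x,y,z,u$ in cyclic order.* Equation (3.1) for the sides $xy$ and $yz$ gives
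$$k_{xu}=k_{yz}+k_{yu}>0,\qquad k_{zu}=k_{xy}+k_{yu}>0 .$$
For the side $xu$ it then gives $k_{xy}=k_{yu}+k_{zu}$. Hence $k_{yu}=0$, and the conclusion of (∗) holds.

*Case 2: $yz$ is a diagonal, so that $u=y+z-x$.* Equation (3.1) for the side $xy$, then the diagonal $xu$, then the side $yu$ gives
$$k_{xu}=k_{yu}+k_{yz}>0,\qquad k_{yu}=k_{xy}+k_{uz}>0,\qquad k_{xy}+k_{yz}=k_{xu}+k_{uz}.$$
It follows that $k_{uz}=0$. Thus
$$u\sim x,\qquad u\sim y,\qquad u\not\sim z. \tag{4.1}$$

We must exclude Case 2. If it occurs, choose an instance in which the support $E$ of $z-y$ is as small as possible. Take $y=\emptyset$ and $z=E$. For the rest of the proof we consider only vertices contained in $E$. Write $\bar t=E\setminus t$, and call a pair $t,\bar t$ *antipodal*. By minimality, a bend without an antipodal edge belongs to Case 1. A bend with an antipodal edge belongs to Case 2, with that edge as the diagonal. By (4.1), both $x$ and $\bar x$ are adjacent to $y$, and neither is adjacent to $z$.

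First, $y$ and $z$ have no common neighbour $w$. Indeed, such a $w$ differs from $y,z,x,\bar x$. Let $t$ be $x$ or $\bar x$. If $w\sim t$, Case 1 for the bend $t\sim w\sim z$ gives $t\subset w$. If $w\not\sim t$, Case 1 for the bend $t\sim y\sim w$ gives $t\cap w=\emptyset$. So $w$ is one of $\emptyset,x,\bar x,E$, a contradiction.

Let $W$ be the set of neighbours of $y$ other than $z$. For $w\in W$, the path $w\sim y\sim z$ is a bend. So (4.1) gives $\bar w\in W$ and $\bar w\sim w$. Also, by Case 1, nonadjacent members of $W$ are disjoint.

Second, $W$ is a clique. Suppose that $w,t\in W$ are distinct and nonadjacent. Then $t\ne\bar w$ and $t\cap w=\emptyset$. Thus $t$ meets $\bar w$, so $t\sim\bar w$. Applying (4.1) to the bend $t\sim\bar w\sim w$ gives $\bar t\not\sim w$, so that $\bar t\cap w=\emptyset$. Hence $w=\emptyset$, which is false.

Third, all neighbours of a vertex $w\in W$ lie in $W\cup\{y\}$. Any other neighbour $t$ differs from $z$ and $\bar w$, so $t\sim w\sim y$ is a bend in Case 1. Its fourth vertex would be a member of $W$ not adjacent to $w$.

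So $yz$ is the only edge leaving $W\cup\{y\}$. But the vertices contained in $E$ span a face of $C$, whose graph is connected and is contained in $\Gamma$. That graph does not contain $yz$, which is a diagonal of a rectangle. This contradiction excludes Case 2. ∎

The remaining arguments use only (∗) and the connectedness of $\Gamma$. Let $\Gamma_x$ be the graph induced on the neighbours of $x$.

**LEMMA 4.2.** (a) *Let $x,z$ be distinct and nonadjacent, with a common neighbour $y$. Then $x+z-y$ is the only other common neighbour which is not adjacent to $y$.*

(b) *If $x\sim y$, there is a graph isomorphism $\theta:\Gamma_x\to\Gamma_y$ given by*
$$\theta(y)=x,\qquad\theta(z)=z\ \text{ if }z\sim y,\qquad\theta(z)=z+y-x\ \text{ otherwise}. \tag{4.2}$$

**PROOF.** (a) Take $x=\emptyset$. By (∗), every common neighbour is a subset of $z$. If two of them are nonadjacent, the bends through $x$ and through $z$ show that they are disjoint and have disjoint complements in $z$. So they are complementary. The existence of $x+z-y$ is part of (∗).

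(b) By (∗), the map $\theta$ is well defined, and exchanging $x$ and $y$ gives its inverse. So it suffices to show that $z_1\sim z_2$ implies $\theta z_1\sim\theta z_2$. This is clear if each $z_i$ is equal or adjacent to $y$.

Suppose that $z_1\sim y$ and $z_2\not\sim y$. Then $x$, $z_1$ and $\theta z_2$ are distinct common neighbours of $y$ and $z_2$. By (a), $z_1\sim\theta z_2$.

Suppose that neither $z_i$ is adjacent to $y$. By (a) applied to $x$ and $\theta z_1$, we have $z_2\not\sim\theta z_1$. So $z_2\sim z_1\sim\theta z_1$ is a bend. Its fourth vertex is $\theta z_2$, which is therefore adjacent to $\theta z_1$. ∎

Now let $\emptyset\in V$. By (∗), nonadjacent members $A,B$ of $\Gamma_\emptyset$ are disjoint, and $S=A\cup B$ is a vertex. Let $\mu(A,B)$ be the set of common neighbours of $\emptyset$ and $S$. By Lemma 4.2(a), it is divided into *pairs* $\{Y,S\setminus Y\}$, and two of its members are adjacent unless they form a pair. Such a graph is called a *cocktail party graph*.

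Applying Lemma 4.2(a) to the two members of a pair gives one more fact:
$$\text{a member of }\Gamma_\emptyset\text{ adjacent to both members of a pair lies in }\mu(A,B). \tag{4.3}$$

**LEMMA 4.3.** *Each connected component $L$ of $\Gamma_\emptyset$ has one of the following forms.*

(i) *$L$ is complete.*

(ii) *$L=\mu(A,B)$ for some $A,B$, and $L$ has at least two pairs.*

(iii) *$L$ is the line graph of a complete or complete bipartite graph $H$. There is a map $h$ from the union of the members of $L$ to the nodes of $H$, omitting at most one node, such that the edge $ab$ of $H$ corresponds to the set $h^{-1}\{a,b\}$.*

**PROOF.** If $L$ is a cocktail party graph with at least two pairs, then (ii) holds by (4.3). Assume that $L$ is neither such a graph nor complete.

*Step 1.* Let $\mu\subset L$ be one of the sets $\mu(A,B)$, with at least two pairs. We claim that a vertex $Z\in L\setminus\mu$ which is adjacent to some $Y\in\mu$ is adjacent to exactly one member of every pair.

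By (4.3) it is not adjacent to both. Suppose that it is adjacent to neither member of the pair $\{A,B\}$. Then it is disjoint from $A\cup B$, and hence from $Y$. The bends $Z\sim Y\sim A$ and $Z\sim Y\sim B$ now give $Y\subset A$ and $Y\subset B$. This is impossible, and the claim follows.

Next, every $Y\in\mu$ has a neighbour in $L\setminus\mu$. Since $L$ is connected and $L\ne\mu$, some $Z\in L\setminus\mu$ has a neighbour in $\mu$. Suppose that $Z\not\sim Y$. Take a pair $\{A,B\}$ not containing $Y$, with $Z\sim A$ and $Z\not\sim B$. By (4.3), $A\in\mu(Z,Y)$. Its partner $Z'$ in that set is adjacent to $Z$ and $Y$ but not to $A$. If $Z'$ were in $\mu$ it would be $B$, which is not adjacent to $Z$. So $Z'$ is the required neighbour.

*Step 2.* Fix $Y\in L$, and let $\Lambda$ be the graph induced on its neighbours in $L$. We claim that the complementary graph $\Lambda^c$ is connected and has an edge.

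If $Y$ is adjacent to all other members of $L$, then $\Lambda^c$ has an edge because $L$ is not complete. Otherwise some $Z$ is at distance two from $Y$ in $L$, and a second pair of $\mu(Y,Z)$ is an edge of $\Lambda^c$.

Take an edge $AB$ of $\Lambda^c$, and put $\mu=\mu(A,B)$. Then $Y\in\mu$, and $\Lambda\cap\mu$ is a nonempty union of pairs, each an edge of $\Lambda^c$. By Step 1, the set $\Lambda\setminus\mu$ is nonempty, and each of its members is joined in $\Lambda^c$ to each of these pairs. This proves the claim.

*Step 3.* For a coordinate $i\in Y$, put $\Sigma_i=\{Z\in L:i\in Z\}$. This is a clique, by (∗) at the vertex $\emptyset$. The members of $\Lambda\setminus\Sigma_i$ all differ from $Y$ in coordinate $i$, so they form a clique, by (∗) at the vertex $Y$.

Thus $\Lambda^c$ is bipartite. Being connected, it has a unique bipartition $\Lambda_1,\Lambda_2$. We call $\{Y\}\cup\Lambda_1$ and $\{Y\}\cup\Lambda_2$ the two *stars* of $Y$. They depend only on the abstract graph $L$. We have shown that $\Sigma_i$ is a star of each of its members.

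The other star of $Y$ is $\{Y\}\cup(\Lambda\setminus\Sigma_i)$. The isomorphism $\theta:\Gamma_\emptyset\to\Gamma_Y$ takes it to the set of neighbours of $Y$ which differ from $Y$ in coordinate $i$. The preceding argument, with $Y$ as base vertex, shows that this set is a star of each of its members. So the same is true before applying $\theta$.

Every member of $L$ therefore lies in exactly two stars, which have no other member in common. Two members are adjacent precisely when they share a star. Hence $L$ is the line graph of a connected simple graph $H$ whose nodes are the stars. Put $h(i)=\Sigma_i$. The edge $ab$ then corresponds to $h^{-1}\{a,b\}$.

*Step 4.* Let $a,b,c,d$ be a path in $H$ with distinct nodes. Then $bc\in\mu(ab,cd)$. Its partner there meets $ab$ and $cd$ but not $bc$, so it is the edge $ad$. Thus every path of length three in $H$ closes to a cycle.

Suppose that $H$ has a triangle, and extend it to a maximal clique. An outside node adjacent to one node of the clique would be adjacent to all of them. So $H$ is complete. If $H$ has no triangle, it has no odd cycle, because any longer odd cycle can be shortened by two. Its diameter is at most two, so it is complete bipartite.

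Finally, suppose that $h$ omits two nodes $a,b$. They are nonadjacent, since members of $L$ are nonempty sets. Hence they have a common neighbour $c$. But then $ac$ and $bc$ correspond to the same set, a contradiction. ∎

For each component $L$ we now define a model graph on a set $\tilde V_L$ of vectors containing $0$, together with a linear map $\rho_L$ into $\mathbb R^n$.

- **I.** Let $L=\{A_1,\dots,A_l\}$ be complete. Take the complete graph on $\{0,e_1,\dots,e_l\}$, and put $\rho_L(e_j)=A_j$.
- **II.** Let $L$ consist of the pairs $\{A_j,S\setminus A_j\}$, $1\le j\le l$. Take the cocktail party graph with pairs $\{e_0+e_j,e_0-e_j\}$, $0\le j\le l$. Put $\rho_L(e_0)=S/2$, and $\rho_L(e_j)=A_j-S/2$ for $j\geq1$.
- **III.** Let $H=K_{r,s}$. Take the sets of nodes which have equally many elements on the two sides.
- **IV.** Let $H=K_N$. Take the sets of nodes of even cardinality.

In III and IV, two sets are adjacent if their symmetric difference has two elements, and $\rho_L(x)=h^{-1}(x)$. In these two cases $\rho_L$ repeats coordinates and possibly omits one. In all four cases it is injective on $\tilde V_L$.

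**PROPOSITION 4.4.** *The sets $\rho_L(\tilde V_L)$ use disjoint blocks of coordinates, and $V$ is their product, with any remaining coordinates equal to zero. The graph $\Gamma$ is the Cartesian product of the model graphs.*

**PROOF.** Members of different components are nonadjacent and therefore disjoint. This proves the first assertion. Let $\tilde\Gamma$ be the product of the model graphs, and let $\rho$ be the sum of the maps $\rho_L$. By construction, $\rho$ maps $\tilde\Gamma_0$ isomorphically onto $\Gamma_\emptyset$.

Lemma 4.2(b) holds in each model. This is immediate for I and II, while III and IV satisfy (∗). It therefore holds in $\tilde\Gamma$.

The formulas (4.2) commute with $\rho$. So if $\rho$ maps $\tilde\Gamma_x$ isomorphically onto $\Gamma_{\rho(x)}$, it does the same at every neighbour of $x$. Both graphs are connected, and $\rho$ is injective on the vertices of $\tilde\Gamma$. Hence $\rho$ is an isomorphism of $\tilde\Gamma$ onto $\Gamma$. ∎

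**PROOF OF THEOREM 2.3.** The dimension of the realisation is at least the degree of $\emptyset$ in $\Gamma$, which is $\sum_L|L|$. Let $C_L$ be the convex hull of $\rho_L(\tilde V_L)$. By Proposition 4.4 these polytopes give a factorisation of $C$.

In model I, the factor $C_L$ has $|L|+1$ vertices. In model II, it is centrally symmetric and has $|L|+2$ vertices.

In model III, complementing one side of $H$ identifies $\tilde V_L$ with the vertex set of $\Delta(r,r+s)$. An omitted coordinate is an affine function of the others. So $C_L$ is affinely isomorphic to this hypersimplex, and $|L|=rs$.

In model IV we have $|L|=N(N-1)/2$. If $h$ is onto, then $C_L$ is affinely isomorphic to $Q_N$. Otherwise it factorises into $N-1\le|L|$ segments, each of type I and dimension one.

In every case $|L|$ is at least the contribution of $C_L$ to a sum in (2.1). The theorem follows. ∎

We now apply the classification to some standard problems. The polytope of a problem is the convex hull of the incidence vectors of its feasible solutions.

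**COROLLARY 4.5.** *Helmke's flow on $\mathbb{RP}^{m-1}$ is a minimal exact realisation for each of the following problems.*

| Problem | Range | $\delta(C)$ |
|---|---|---|
| $N\times N$ assignment | $N\ge3$ | $N!-1$ |
| perfect matchings of $K_{2N}$ | $N\ge3$ | $(2N-1)!!-1$ |
| travelling salesman tours of $K_N$ | $N\ge6$ | $(N-1)!/2-1$ |

**PROOF.** The coordinates are the edges of a connected graph. Each solution has the same number $j\in\{1,2\}$ of edges at a node, and any $j$ of the edges at that node can occur. In a factorisation, the number of these edges taken from each block must be constant. So all edges at a node lie in one block, and $C$ is indecomposable. Thus $\Gamma_\emptyset$ has only one component.

Each edge belongs to fewer than half of the solutions. Hence $C$ is not centrally symmetric, which excludes model II, and no two coordinates are complementary on $V$. No two coordinates are equal on $V$ either. In models III and IV, some two solutions would therefore differ in at most two edges. But any two solutions differ in at least four. So $\Gamma$ is complete. ∎

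**COROLLARY 4.6.** *Let $C$ be the polytope of bases of a connected matroid of rank $r$ on $N\ge3$ elements, with $m$ bases.*

(a) *If the matroid is uniform, then $\delta(C)=r(N-r)$.*

(b) *If it is not uniform, then $\delta(C)=m-2$ when the complement of every basis is a basis, and $\delta(C)=m-1$ otherwise.*

*In particular, $\delta(C)=N^{N-2}-1$ for the spanning trees of $K_N$, $N\ge4$.*

**PROOF.** In case (a), each vertex lies on $r(N-r)$ edges of $C$. So Theorem 3.1 shows that Brockett's flow is minimal.

For (b), a block of a factorisation would be a separator of the matroid, so $C$ is indecomposable. Any two elements lie in a common circuit, so some basis contains one but not the other. No two coordinates are complementary, since they would form a separator. Thus in models III and IV the map $h$ is injective.

In model IV, and in model III with an omitted node, the coordinates would then satisfy no affine relation. This contradicts $\sum x_i=r$. In model III with no omitted node, $V$ consists of all zero-one solutions of its unique affine relation, so the matroid is uniform.

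Only models I and II remain. As no coordinate is constant, $C$ is centrally symmetric precisely when the bases are closed under complementation. This proves (b). For $N\ge4$, the graphic matroid of $K_N$ is connected and not uniform, and the complement of a spanning star is not a spanning tree. ∎

## 5. Further remarks and conclusions

(i) The argument also gives a uniqueness statement. In a minimal exact realisation of a zero-one polytope, every $k(v,w)$ is $0$ or $1$, because $d$ equals the degree of $\Gamma$. The index of $p_v$ is then the number of its neighbours in $\Gamma$ with smaller objective value. So, for all generic $c$, the indices of the equilibria agree with those of one fixed product of the flows in Proposition 2.2. We do not assert that $M$ is diffeomorphic to this product.

(ii) The number $\delta(C)$ does not measure computational difficulty. Choosing $r$ objects out of $N$ and finding an optimal spanning tree are both solved by the greedy algorithm, yet they lie at opposite ends of Corollary 4.6. The theorem shows that the economy of Brockett's sorting flow depends on a very special configuration of the feasible solutions.

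(iii) Exactness is a real restriction. For any other indecomposable zero-one problem which is not of type II–IV, a realisation of dimension less than $m-1$ must have additional or degenerate equilibria for an open set of objectives. I do not know whether (2.1) remains a lower bound when several nondegenerate equilibria are allowed over each vertex, provided that there are none elsewhere and that all local maxima are global.

(iv) Theorem 3.1 applies to all polytopes, but outside the zero-one class a plane may contain many vertices and the list of economical flows is longer. The real flag manifolds of Kostant's convexity theorem [13] and the small covers of Davis and Januszkiewicz [6] are the natural sources of examples. It would be of interest to know which graphs satisfying (3.1) arise from exact realisations in general.
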